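# Optimal $p$-Cyclic SOR for Closed Cycles of Exponential Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal relaxation factor and the best cyclic repartitioning for block Successive Overrelaxation (SOR) are known when the $p$-th power of the Jacobi matrix has real spectrum. Hadjidimos and Plemmons carried this theory over to singular systems, with queueing networks in view. We treat the basic $p$-cyclic network, a closed cycle of $p\ge3$ single exponential servers with $N$ customers, with no hypothesis on its spectrum.

As $N\to\infty$ the spectrum fills a two-dimensional set built from hypocycloids. Nevertheless, if the slowest station is unique, the formulas of the real theory give the exact limits of the optimal parameters for every repartitioning, explicitly in terms of the service rates. In this limit every cyclicity from $3$ to $p$ is best for some rates.

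For all $N$ and all rates we prove Young's square-root law. If Gauss–Seidel has asymptotic convergence factor $1-g$, then optimal $p$-cyclic SOR has a factor between $1-C\sqrt g$ and $1-c\sqrt g$, where $c,C>0$ depend only on $p$. For equal rates and fixed $p$, the optimal convergence rate is of order $1/N$ for $p$-cyclic SOR, and of order $1/N^2$ for every coarser cyclic repartitioning.

## 1 Introduction

Block SOR is a natural iterative method for large sparse systems with a cyclic structure. For a consistent system $Ax=b$ with block splitting $A=D-L-U$, its iteration matrix is

$$\mathcal L_\omega=(D-\omega L)^{-1}[(1-\omega)D+\omega U],\tag{1.1}$$

where $\omega$ is real. The choice $\omega=1$ is the Gauss–Seidel method. We are concerned with $p$-cyclic consistently ordered matrices

$$A=\begin{pmatrix}A_1&&&B_1\\B_2&A_2&&\\&\ddots&\ddots&\\&&B_p&A_p\end{pmatrix},\tag{1.2}$$

with nonsingular $A_i$ and Jacobi matrix $J_p=I-D^{-1}A$. Merging consecutive blocks into $q$ groups, $2\le q\le p$, gives a $q$-cyclic repartitioning.

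We write $\gamma_q(\omega)$ for the asymptotic convergence factor of $q$-cyclic SOR. This is the spectral radius of $\mathcal L_\omega$, with one copy of the eigenvalue $1$ discarded if $A$ is singular. We put $\gamma_q=\min_\omega\gamma_q(\omega)$. The Gauss–Seidel factor does not depend on $q$ and is denoted by $1-g$.

Young [22], for $p=2$, and Varga [20], for all $p$, found the optimal $\omega$ when $\sigma(J_p^p)$ is nonnegative. In that case $1-\gamma_p$ is of order $\sqrt g$, and this square-root law is the main reason for using SOR. Pierce, Hadjidimos and Plemmons [17] proved that $q=2$ is best when $\sigma(J_p^p)$ is real and of one sign. For real spectra of both signs, Eiermann, Niethammer and Ruttan [4] found the optimal $\omega$, and Galanis and Hadjidimos [7] found the best $q$. Hadjidimos and Plemmons [11] extended these results to singular systems. Their motivation was that queueing networks often give periodic Markov chains [2, 14].

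Complex spectra have been studied too. Wild and Niethammer [21] described the convergence regions by hypocycloids, and Galanis, Hadjidimos and Noutsos [8] optimized $\omega$ for prescribed complex spectra. Recently Cowal, Marshall and Pollock [3] obtained square-root acceleration for momentum methods when the eigenvalues lie in a hypocycloid or a similar cusped region.

All these results take the location of the spectrum as a hypothesis. They do not say whether a nonreversible queueing network satisfies it. We are not aware of an earlier determination of the optimal $\omega$, the best $q$, or the gain over Gauss–Seidel for such a family of networks.

We answer these questions for the cyclic network of Koenigsberg [13]. It has $p\ge3$ single exponential servers with rates $a_1,\dots,a_p>0$, and $N\ge1$ customers. A state is a vector $n\in\mathbb Z_+^p$ with sum $N$. If $n_j>0$, the transition $n\to n-e_j+e_{j+1}$ has rate $a_j$, with indices taken modulo $p$. Let $Q$ be the generator and

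$$A=sI-Q^T,\qquad s\ge0.\tag{1.3}$$

Grouping the states by $\sum_j jn_j \bmod p$ puts $A$ in the form (1.2) with diagonal $A_i$. Unless stated otherwise we take $s=0$, the singular case.

The order of the stations turns out not to affect the convergence factors, so we assume $a_1\le\dots\le a_p$. Define $\delta$ and $\alpha,\beta>0$ by

$$\delta=\frac{a_2-a_1}{a_2+a_1},\qquad \beta^p=1-\delta^2,\qquad \alpha^p=\prod_{k=1}^p\min\Big\{1,\frac{a_k}{r_*}\Big\},\tag{1.4}$$

where $r_*$ is the unique positive solution of $\sum_k(1-a_k/r_*)_+=2$.

In §2 we prove a comparison theorem for convergence regions of different cyclicities. In §3 we find the spectrum of the network and its two-dimensional limit. In §4 we show that, for $a_1<a_2$ and $N\to\infty$, the formulas of [11] hold exactly as if this limit were the interval $[-\alpha^p,\beta^p]$. The square-root law, uniform in $N$ and in the rates, is the subject of §5. Semi-iterative methods and extended SOR are discussed in §6. The longer proofs are in the Appendix.

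Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

## 2 The Complex $p$-Cyclic Case

In this section $A$ is any matrix (1.2) for which $1$ is at most a simple eigenvalue of $\Pi=(-A_p^{-1}B_p)\cdots(-A_1^{-1}B_1)$. This covers (1.3), by the Perron–Frobenius theorem. Let $\Sigma$ be the set of eigenvalues of $J_p^p$ other than $0$ and $1$. For a $q$-cyclic repartitioning, block elimination gives

$$\det(\lambda I-\mathcal L_\omega)=(\lambda+\omega-1)^{\dim A}\det\Big(I-\frac{\omega^q\lambda^{q-1}}{(\lambda+\omega-1)^q}\Pi\Big).$$

So, apart from $1-\omega$, the eigenvalues of $\mathcal L_\omega$ are the roots of Varga's equation

$$(\lambda+\omega-1)^q=\lambda^{q-1}\omega^q t,\qquad 0\ne t\in\sigma(\Pi).\tag{2.1}$$

For any $t\in\mathbb C$, let $\Lambda_\omega(t)$ be the largest modulus of a root of (2.1). It is continuous in $(\omega,t)$, and $\Lambda_\omega(t)\ge|1-\omega|$.

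Put $\eta_q=(1-2/q)^q$, which increases strictly with $q\ge2$. For $Y>0$ and $\eta_qY\le X\le Y$ define

$$f(u)=\frac1u\Big(Y^{1/q}\frac{1+u}2+X^{1/q}\frac{1-u}2\Big)^q=\frac Yu\Big(\frac{1+\kappa u}{1+\kappa}\Big)^q,\tag{2.2}$$

$$\kappa=\frac{Y^{1/q}-X^{1/q}}{Y^{1/q}+X^{1/q}}\in\Big[0,\frac1{q-1}\Big].$$

The function

$$W(u)=-\frac{uf'(u)}{f(u)}=\frac{1-(q-1)\kappa u}{1+\kappa u}$$

has positive real part for $|u|<1$. Hence $f$ maps $0<|u|<1$ conformally onto the complement of a compact set $E_q(X,Y)$. This set is star-shaped about $0$ and meets the real axis in $[-X,Y]$.

Suppose $Y\le1$. Let $\rho\in(0,1]$ solve $f(\rho)=1$, and put $\omega=1+\kappa\rho$. The substitution $\lambda=\rho/u$ turns (2.1) into $t=f(u)$. Thus (2.1) has no root with $|\lambda|>\rho$ if $t\in E_q(X,Y)$, and exactly one otherwise. For $t=1>Y$ that root is $\lambda=1$. Since also $|1-\omega|\le\rho$, we have the following form of a standard fact (cf. [4, 11, 21]).

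**Lemma 2.1:** *With this $\rho$ and $\omega$, we have $\Lambda_\omega(t)\le\rho$ if and only if $t\in E_q(X,Y)$. If $Y<1$, then*

$$\gamma_q(\omega)\le\max\big(\{\rho\}\cup\{\Lambda_\omega(t):t\in\Sigma\}\big).$$

**Note:** With $\vartheta=1-(q-1)\kappa$,

$$-\log Y=\int_\rho^1\frac{\vartheta+(q-1)\kappa(1-u)}{u(1+\kappa u)}\,du.\tag{2.3}$$

For $\rho\ge\frac12$ this gives $1-Y\le2(1-\rho)(\vartheta+1-\rho)$. Hence, for $Y<1$,

$$1-\rho\ge\frac{1-Y}{2(\vartheta+\sqrt{1-Y})},\tag{2.4}$$

and this bound is trivial for $\rho<\frac12$.

We denote the cusped regions by $\Omega_m=E_m(\eta_m,1)$, and put $H_m=\{h:h^m\in\Omega_m\}$. The complement of $H_m$ is the image of $|\nu|>1$ under $\nu\mapsto((m-1)\nu+\nu^{1-m})/m$. So $H_m$ is the filled hypocycloid with $m$ cusps, and $H_2=[-1,1]$. The first assertion of the next lemma is known; see Kaiser [12].

**Lemma 2.2:** *$H_m$ is the set of means $(u_1+\dots+u_m)/m$ with $|u_k|=1$ and $\prod u_k=1$. Moreover, $\operatorname{dist}(\nu,H_m)\ge|1-\nu^m|/m$ whenever $|\nu|=1$.*

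The main result of this section says that inclusions between these regions can be read off on the real axis.

**Theorem 2.1:** *(i) If $2\le q\le m$, $X\le X'$ and $Y\le Y'$, then $E_m(X,Y)\subset E_q(X',Y')$ whenever both sets are defined.*

*(ii) $\Omega_m\subset\Omega_{m+1}$ for all $m\ge2$.*

We also need the known optimum for real spectra, in the following form. A short proof is included in the Appendix.

**Lemma 2.3** ([4, 7])**:** *Let $0<\alpha<\beta<1$. Define $\kappa_q$, $\rho_q\in(0,1)$ and $\omega_q$ by*

$$\kappa_q=\min\Big\{\frac1{q-1},\frac{\beta^{p/q}-\alpha^{p/q}}{\beta^{p/q}+\alpha^{p/q}}\Big\},\qquad \rho_q\Big(\frac{1+\kappa_q}{1+\kappa_q\rho_q}\Big)^q=\beta^p,\qquad \omega_q=1+\kappa_q\rho_q.\tag{2.5}$$

*Then $\max\{\Lambda_\omega(-\alpha^p),\Lambda_\omega(\beta^p)\}\ge\rho_q$ for all real $\omega$, with equality exactly at $\omega=\omega_q$.*

The numbers (2.5) are those that Lemma 2.1 attaches to the region

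$$E_q^*=E_q\big(\max\{\alpha^p,\eta_q\beta^p\},\,\beta^p\big).\tag{2.6}$$

## 3 The Spectrum of the Cyclic Network

From now on $A$ is the matrix (1.3), and we write $\Sigma_N$ for $\Sigma$. After a transposition and a diagonal similarity, the eigenvalue problem for $J_p$ reads

$$\sum_{j:\,n_j>0}a_j\,\phi(n-e_j+e_{j+1})=\mu\Big(s+\sum_{j:\,n_j>0}a_j\Big)\phi(n).\tag{3.1}$$

Put

$$F(z)=z^N\prod_{j=1}^p(z-a_j).$$

**Theorem 3.1:** *Let $s\ge0$, and let the rates be in any order. A number $\mu\ne0$ is an eigenvalue of $J_p$ if and only if there are $z_1,\dots,z_p,K\in\mathbb C$ such that*

$$\prod_k(z-z_k)\ \text{ divides }\ F(z)-K,\qquad \sum_kz_k=s+\sum_ka_k,\qquad \mu^p\prod_kz_k=\prod_ka_k.\tag{3.2}$$

*If $s=0$ and $K\ne0$, then $\mu^p\ne1$.*

**Note:** The conditions (3.2) are symmetric in the rates, which justifies ordering them. They are Bethe equations, since the network is a totally asymmetric exclusion process on a ring. The determinants in the proof follow Rákos and Schütz [19] and Baik and Liu [1]; see also [10]. The link with Schubert calculus, which ensures that no eigenvalue is missed, is in the spirit of [9, 15].

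The next lemma follows from standard numerical range and path arguments.

**Lemma 3.1:** *(i) For $s\ge0$, every eigenvalue $\mu$ of $J_p$ with $|\arg\mu|\le\pi/p$ satisfies $|1-\mu|\le C(1-|\mu|)$. Hence $|1-t|\le C(1-|t|)$ on $\Sigma_N$.*

*(ii) For $s=0$ we have $g\ge c(\delta+1/N)^2$.*

For a set $S$ of $m\ge2$ stations, let $\bar a_S$ be the mean of its rates and put

$$b_S=\prod_{k\in S}\frac{a_k}{\bar a_S}.$$

Call $S$ *admissible* if $\bar a_S\le a_j$ for all $j\notin S$. Define

$$\Sigma_\infty=\bigcup_{S\text{ admissible}}\big\{b_Sh^m:\ h\in H_m,\ \ |h|\,a_j\ge\bar a_S\text{ for all }j\notin S\big\},\qquad m=|S|.\tag{3.3}$$

**Lemma 3.2:** *With $\alpha,\beta$ from (1.4), every admissible $S$ satisfies $b_S\le\beta^p$ and $\eta_{|S|}b_S\le\alpha^p$. The second bound is attained for $S=\{k:a_k\le r_*\}$. Both $-\alpha^p$ and $\beta^p$ belong to $\Sigma_\infty$. If $a_1<a_2$, then $\alpha^p<\eta_p\beta^p$.*

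**Theorem 3.2:** *For fixed rates and $s=0$, the sets $\Sigma_N$ converge to $\Sigma_\infty$ in the Hausdorff metric as $N\to\infty$.*

The set of all stations contributes a whole multiple of $\Omega_p$ to (3.3). So the real-spectrum hypothesis of [11] fails for every one of these networks once $N$ is large.

## 4 Best Cyclic Repartitioning

Let $a_1<a_2$, and let $S$ be admissible with $m$ elements. If $m\ge q$, Theorem 2.1(i) and Lemma 3.2 give

$$b_S\Omega_m=E_m(\eta_mb_S,b_S)\subset E_q^*.$$

If $m<q$, the two parts of Theorem 2.1 give $b_S\Omega_m\subset\beta^p\Omega_q\subset E_q^*$. Therefore, for every $q$,

$$\{-\alpha^p,\beta^p\}\subset\Sigma_\infty\subset E_q^*.\tag{4.1}$$

By Theorem 3.2 and Lemma 2.1, the right inclusion gives $\limsup_N\gamma_q(\omega_q)\le\rho_q$. If $\omega^{(N)}\to\omega$ along a subsequence, the left inclusion gives

$$\liminf_N\gamma_q(\omega^{(N)})\ge\max\{\Lambda_\omega(-\alpha^p),\Lambda_\omega(\beta^p)\}.$$

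Optimal relaxation factors lie in $(0,2)$, so Lemma 2.3 shows that they converge to $\omega_q$.

Let $\ell$ be the largest integer with $\eta_\ell\beta^p\le\alpha^p$. By Lemma 3.2, $2\le\ell\le p-1$. By Theorem 2.1, the regions $E_q^*$ decrease for $q\le\ell$ and increase for $q\ge\ell+1$. They are distinct, because their maps (2.2) are distinct. By Schwarz's lemma, a strictly smaller region has a strictly smaller $\rho$. We have proved the following.

**Theorem 4.1:** *Let $s=0$ and fix rates with $a_1<a_2$. Define $\rho_q$ and $\omega_q$ by (1.4) and (2.5). As $N\to\infty$, the Gauss–Seidel factor tends to $\beta^p$. For each $q=2,\dots,p$,*

$$\gamma_q\to\rho_q,\qquad\gamma_q(\omega_q)\to\rho_q,$$

*and every sequence of optimal relaxation factors tends to $\omega_q$. Furthermore,*

$$\rho_2>\dots>\rho_\ell,\qquad\rho_{\ell+1}<\dots<\rho_p,$$

*so for large $N$ the best cyclicity is $\ell$ or $\ell+1$.*

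These are the values that Theorem 2.1 and §3 of [11] assign to a real spectrum with extreme points $-\alpha^p$ and $\beta^p$. Table 1 evaluates them for one network.

*Table 1: Limits as $N\to\infty$ for three stations with rates $1,\ 1.1,\ 1.2$.*

| Method | $\omega$ | Convergence factor | Asymptotic sweeps per digit |
|---|---|---|---|
| Gauss–Seidel | 1 | 0.9977 | 1014 |
| 2-cyclic SOR | 1.6702 | 0.9884 | 197 |
| 3-cyclic SOR | 1.4602 | 0.9204 | 28 |

The choice of $q$ matters most when several stations are nearly bottlenecks.

**Corollary 4.1:** *Let the rates vary, with $a_1<a_2$, and tend to positive limits of which exactly $m\ge2$ are smallest. Let $\alpha_0$ be the limit of $\alpha$.*

*(i) If $\eta_q<\alpha_0^p$, then $1-\rho_q=O(\delta^2)$. This applies to $q=2$ and to every $q<m$.*

*(ii) If eventually $\alpha^p\le\eta_q\beta^p$, then $1-\rho_q\sim\delta\sqrt{2q/(q-1)}$. This applies to $q=p$.*

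*(iii) If $m\ge3$ and the other limits exceed $m/(m-2)$ times the smallest, then eventually $q=m$ is the unique minimizer of $\rho_q$.*

**Proof:** In (i), $\vartheta$ has a positive limit, and (2.3) gives $-\log(1-\delta^2)\ge\vartheta(1-\rho_q)/2$. Also $\alpha_0^p>0=\eta_2$, and $\alpha_0^p\ge\eta_m$ by Lemma 3.2.

In (ii), $\vartheta=0$, and (2.3) gives $\delta^2\sim(1-\rho_q)^2(q-1)/(2q)$.

In (iii), eventually $\{k:a_k\le r_*\}=\{1,\dots,m\}$, so $\alpha^p\le\eta_m\beta^p$. Thus (i) applies to $q<m$ and (ii) applies to $q\ge m$. □

In the situation of (iii), the best cyclicity is therefore the number of bottlenecks.

## 5 Optimal SOR for a Finite Population

### 5.1 The General Case

For finite $N$, eigenvalues can lie outside $H_p$. For example, $-\frac12$ is an eigenvalue for $p=3$, $N=2$ and equal rates. The square-root law rests on a bound for this excess that is uniform in the rates and improves near the cusps.

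**Theorem 5.1:** *For all $N\ge1$, all rates and all $s\ge0$, every eigenvalue $\mu$ of $J_p$ satisfies*

$$\operatorname{dist}(\mu,H_p)\le\frac CN\sqrt{1-|\mu|}.\tag{5.1}$$

**Theorem 5.2:** *For all $N\ge1$, all rates and all $s\ge0$,*

$$1-\gamma_p\ge\frac{c\,g}{\sqrt g+1/N},\qquad 1-\gamma_q\le C\sqrt g\quad(2\le q\le p).\tag{5.2}$$

*In the singular case $s=0$,*

$$c\sqrt g\le1-\gamma_p\le C\sqrt g.\tag{5.3}$$

**Note:** For $s=0$, no repartitioning improves on the $p$-cyclic rate by more than a factor depending on $p$. The proof of the first inequality in (5.2) uses only a lower bound for $g$. By Lemma 3.1(ii), a relaxation factor depending only on $p$, $N$ and $\delta$ therefore gives $\gamma_p(\omega)\le1-c(\delta+1/N)$.

### 5.2 The Case of Tied Bottlenecks

When $a_1=a_2$, repartitioning can destroy the acceleration entirely.

**Theorem 5.3:** *Let $s=0$ and fix rates with $a_1=a_2$. As $N\to\infty$,*

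$$g\asymp N^{-2},\qquad1-\gamma_p\asymp N^{-1},\qquad1-\gamma_q\asymp N^{-2}\quad\text{if }\eta_q<\alpha^p,$$

*with constants depending on $p$ and the rates. The last condition holds for $q=2$ and for every $q$ smaller than the number of slowest stations. For equal rates it holds for every $q<p$.*

This reverses the conclusion for real spectra of one sign, where $q=2$ is best [17].

## 6 Further Applications to Markov Chains

Hadjidimos and Plemmons [11, §5] suggest using $p$-cyclic iterations as preconditioners for conjugate gradient methods. The usual benchmark for polynomial acceleration of Gauss–Seidel on the limiting spectrum is [5]

$$\rho_*=\lim_{k\to\infty}\Big(\min_{\deg P\le k,\ P(1)=1}\ \max_{t\in\Sigma_\infty}|P(t)|\Big)^{1/k}.$$

For nearly balanced networks, plain SOR attains this benchmark to leading order.

**Theorem 6.1:** *If $a_1<a_2$ and $a_p/a_1\to1$, with $p$ fixed, then $\log\rho_*/\log\rho_p\to1$.*

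Convergence in the extended sense of [14] and [11, §4] does not improve our optima either. Suppose that for $t=1$ equation (2.1) has a single root $\lambda_0$ of largest modulus. It is real. With $\omega'=1+(\omega-1)/\lambda_0$ we have $\omega^q=\lambda_0\omega'^q$. So for every $t$, the roots belonging to $\omega$ are $\lambda_0$ times those belonging to $\omega'$. The extended factor at $\omega$ is thus the ordinary factor at $\omega'$ (for $p=2$, compare [16]).

The cyclic network serves here as a model problem, as the Poisson equation on a square does in Young's theory. Its stationary vector has a known product form, but our results apply to every consistent right-hand side. The bounds (5.2) also apply to the shifted systems of transient analysis.

As in [11], all statements concern asymptotic convergence factors. We do not bound transient growth of the error or track the dependence of the constants on $p$. Networks with blocking or general routing remain open.

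## 7 APPENDIX

### Proof of Lemma 2.2

We use the Grace–Walsh–Szegő theorem [18] in the following form. A symmetric polynomial of degree at most one in each variable has no zero in the open unit polydisc if it has none on its diagonal.

For $|\zeta|\le1$, the polynomial $\sum(1-v_k)-\zeta(1-\prod v_k)$ reduces on the diagonal to

$$(1-v)\big(m-\zeta(1+v+\dots+v^{m-1})\big),$$

which is nonzero for $|v|<1$. Hence $|1-\prod v_k|<|\sum(1-v_k)|$ when all $|v_k|<1$.

Let $h$ be one of the means in the lemma, and take $v_k=u_k/\nu$ with $|\nu|>1$. Then

$$|1-\nu^{-m}|<m\,|1-h/\nu|.$$

If $h=((m-1)\nu+\nu^{1-m})/m$, the two sides would be equal. So $h\in H_m$. Letting $|\nu|\downarrow1$ gives $|\nu-h|\ge|1-\nu^m|/m$ on the unit circle.

Conversely, the matrices $\operatorname{diag}(\nu,\dots,\nu,\nu^{1-m})$, $|\nu|=1$, form a loop in $SU(m)$ whose normalized traces describe $\partial H_m$. Since $SU(m)$ is simply connected, the normalized trace omits no point inside this curve. So every point of $H_m$ is such a mean. □

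### Proof of Theorem 2.1

(i) We may add a small positive number to each of $X,Y,X',Y'$. Indeed, an inclusion of regions is a subordination of the maps $1/f$, and subordination survives locally uniform limits.

First lower $m$ to $q$ through real values, with $(X,Y)$ fixed. Then move $(X,Y)$ along a segment to $(X',Y')$. Writing $q$ for the current cyclicity, we have $\kappa_1:=(q-1)\kappa<1$ throughout. We show, in the manner of Loewner, that the region grows along this path.

On $u=e^{-i\theta}$ we have $\partial_\theta\log f=iW$ with $\operatorname{Re}W>0$. So the boundary is a smooth polar graph. Under a variation $\partial$ of the parameters, the logarithm of its radius at a fixed angle has derivative

$$\frac{|W|^2}{\operatorname{Re}W}\,\operatorname{Re}\frac{\partial\log f}{W}.$$

By (2.2), $\partial_Y\log f/W$ and $\partial_X\log f/W$ are positive multiples of $(1+u)/(1-\kappa_1u)$ and $(1-u)/(1-\kappa_1u)$. Both have nonnegative real part, so the region grows with $X$ and with $Y$.

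Now fix $X$ and $Y$, and put $\chi(u)=(1+\kappa u)\log(1+\kappa u)$. The function $(1+\kappa u)\,\partial_q\log f$ is $\chi$ plus an affine function of $u$. It vanishes at $u=\pm1$, because $f(1)=Y$ and $f(-1)=-X$. In terms of a divided difference, it therefore equals $(u^2-1)\chi[-1,1,u]$. By the Hermite–Genocchi formula,

$$\chi[-1,1,u]=\int_{t_0+t_1+t_2=1,\ t_i\ge0}\frac{\kappa^2\,dt}{1+\kappa(t_0-t_1)+\kappa t_2u}.$$

Thus $-\partial_q\log f/W$ is a nonnegative mixture of functions

$$\frac{1-u^2}{(1+\kappa_2u)(1-\kappa_1u)},\qquad0\le\kappa_2<1.$$

The reciprocal of such a function is affine in each of $\kappa_1$ and $\kappa_2$. So it is a convex combination of $1$, $1/(1+u)$, $1/(1-u)$ and $1/(1-u^2)$, all of which have positive real part for $|u|<1$. By continuity, $\operatorname{Re}(\partial_q\log f/W)\le0$ on the circle. So the region grows as $q$ decreases.

(ii) By Lemma 2.2, $\Omega_m$ consists of the numbers $(\frac1m\sum u_k)^m/\prod u_k$ with $|u_k|=1$. Rotate the $u_k$ so that their mean is $x\ge0$, and append $u_{m+1}=1$. This gives a point of $\Omega_{m+1}$ on the same ray, with modulus $((mx+1)/(m+1))^{m+1}\ge x^m$. Since $\Omega_{m+1}$ is star-shaped, the claim follows. □

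### Proof of Lemma 2.3

Equality at $\omega_q$ follows from Lemma 2.1, since $\lambda=\rho_q$ is a root for $t=\beta^p$. For $\omega\le0$ we have $\Lambda_\omega\ge1$.

Let $0<\omega<\omega_q$. The expression $\lambda^{1/q-1}(1-(1-\lambda)/\omega)$ increases with $\omega$ for $\lambda<1$, and equals $\beta^{p/q}$ at $(\lambda,\omega)=(\rho_q,\omega_q)$. It equals $1$ at $\lambda=1$. So it takes the value $\beta^{p/q}$ at some $\lambda\in(\rho_q,1)$, and this $\lambda$ is a root for $t=\beta^p$.

Let $\omega>\omega_q$ and $\kappa_q=1/(q-1)$. By the Gauss–Lucas theorem, $\nu^q-\omega\beta^{p/q}\nu^{q-1}+\omega-1$ has a zero with

$$|\nu|\ge\frac{q-1}q\,\omega\beta^{p/q}>\rho_q^{1/q}.$$

Then $\lambda=\nu^q$ is a root for $t=\beta^p$.

Finally, let $\omega>\omega_q$ and $\kappa_q<1/(q-1)$. The expression $x^{1/q-1}((1+x)/\omega-1)$ decreases with $\omega$, equals $\alpha^{p/q}$ at $(x,\omega)=(\rho_q,\omega_q)$, and tends to $\infty$ with $x$. So it equals $\alpha^{p/q}$ at some $x>\rho_q$, and $\lambda=-x$ is a root for $t=-\alpha^p$. □

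### Proof of Theorem 3.1

Let $d_1,\dots,d_p$ be the elementary symmetric polynomials in indeterminates $z_1,\dots,z_p$. Let $\sum_{i<p}r_iz^i$ be the remainder of $F(z)$ on division by $\prod(z-z_k)$. Fix $\mu\neq0$ and put

$$\mathcal R=\mathbb C[d_1,\dots,d_p]\Big/\Big(r_1,\dots,r_{p-1},\ d_p-\mu^{-p}\prod a_j\Big).$$

The homomorphisms $\mathcal R\to\mathbb C$ correspond to the solutions of the first and third conditions in (3.2).

Encode a state by nonnegative integers $x_1\ge\dots\ge x_p\ge x_1-N$, where $n_j=x_{j-1}-x_j$ for $j\ge2$ and $n_1=N+x_p-x_1$. The vector $x$ is determined up to multiples of $\mathbf 1=(1,\dots,1)$. A service at station $j$ replaces $x$ by $x+e_j$. For $x\in\mathbb Z_+^p$ define the symmetric polynomial

$$G_x=\frac{\det\big[z_k^{x_j}\prod_{l>j}(z_k-a_l)\big]_{j,k}}{\prod_{k<l}(z_k-z_l)}.$$

Then $G_0=1$, $G_{x+\mathbf 1}=d_pG_x$ and $d_1G_x=\sum_jG_{x+e_j}$.

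*If $n_j=0$, then $G_{x+e_j}=a_jG_x$ in $\mathcal R$.* For $j\ge2$, rows $j-1$ and $j$ of the determinant for $G_{x+e_j}-a_jG_x$ coincide. For $j=1$, its first row is $z_k^{x_p}F(z_k)=\sum_ir_iz_k^{x_p+i}$. The term $i=0$ is proportional to row $p$, and the other terms contribute elements of the ideal.

Consequently $\Phi_n=\mu^{x_1+\dots+x_p}\big(\prod a_j^{-x_j}\big)G_x\in\mathcal R$ depends only on the state $n$, and

$$\Big(d_1-s-\sum_ja_j\Big)\Phi_n=\frac1\mu\sum_{n_j>0}a_j\Phi_{n-e_j+e_{j+1}}-\Big(s+\sum_{n_j>0}a_j\Big)\Phi_n.\tag{7.1}$$

*The $\Phi_n$ form a basis of $\mathcal R$.* Replace $d_p$ by its constant value and give $d_i$ weight $i$. A symmetric polynomial of degree $k$ then becomes its top homogeneous part at $z_p=0$, plus terms of weight less than $k$.

So the leading forms of $r_1,\dots,r_{p-1}$ are the coefficients of the remainder of $z^{N+p-1}$ on division by $\prod_{k<p}(z-z_k)$. These $p-1$ forms vanish together only at the origin. They are thus a regular sequence, and so generate all leading forms of the ideal $(r_1,\dots,r_{p-1})$.

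They are also the standard relations for the cohomology ring of the Grassmannian of $(p-1)$-planes in $\mathbb C^{N+p-1}$. That ring has as a basis the Schur polynomials in $z_1,\dots,z_{p-1}$ indexed by $N\ge x_1\ge\dots\ge x_{p-1}\ge0$ [6, §9.4]. These are the leading forms of the $G_x$ with $x_p=0$, which proves the claim.

By (3.1) and (7.1), $\mu$ is an eigenvalue exactly when $d_1-s-\sum a_j$ is not invertible in $\mathcal R$. This happens exactly when some homomorphism $\mathcal R\to\mathbb C$ annihilates it, which is (3.2).

Finally, let $s=0$ and $\mu^p=1$. We may take $\mu=1$. Such a homomorphism sends $(\Phi_n)$ to a solution of (3.1), which is constant by irreducibility and equals $1$ because $G_0=1$. So the homomorphism is unique. It must be the one given by $z_k=a_k$, for which $K=0$. □

### Proof of Lemma 3.1

Put $w(n)=\prod a_j^{-n_j}$, so that $a_jw(n)=w(n-e_j)$. Let $v$ run over the states with $N-1$ customers, and set

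$$\|\phi\|^2=\sum_vw(v)\sum_j|\phi(v+e_j)|^2,\qquad\mathcal E(\phi)=\sum_vw(v)\sum_j|\phi(v+e_{j+1})-\phi(v+e_j)|^2.$$

(i) Multiplying (3.1) by $w(n)\overline{\phi(n)}$ and summing gives

$$\sum_vw(v)\sum_j\overline{\phi(v+e_j)}\,\phi(v+e_{j+1})=\mu\Big(\|\phi\|^2+s\sum_nw(n)|\phi(n)|^2\Big).\tag{7.2}$$

The numerical range of the cyclic shift on $\mathbb C^p$ is the convex hull of the $p$-th roots of unity. So $\mu$ lies in this polygon, which gives the first assertion. The second follows because $\sigma(J_p)$ is invariant under rotation by $2\pi/p$.

(ii) Let $s=0$ and $\mu\ne1$. Multiplying (3.1) by $w(n)$ and summing shows that $\phi$ is orthogonal to the constants in the inner product of $\|\cdot\|$. By (7.2), $2(1-\operatorname{Re}\mu)\|\phi\|^2=\mathcal E(\phi)$. In view of (i), it suffices to prove

$$\min_{z\in\mathbb C}\|\phi-z\|^2\le C(\delta+1/N)^{-2}\mathcal E(\phi).\tag{7.3}$$

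Scale the rates so that $a_1=1$. Identify $v$ with the point $(v_2,\dots,v_p)$ of the simplex $T=\{\sum_{j\ge2}v_j\le N-1\}$. Then $w(v)=\prod_{j\ge2}\xi_j^{v_j}$, where $\xi_j=1/a_j\le1-\delta$. Put $h(v)=\phi(v+e_1)$, and let $\bar h$ be its weighted mean.

Each $|\phi(v+e_j)-\phi(v+e_1)|^2$ is at most $p$ times the inner sum in $\mathcal E$. This has two consequences. First, the left side of (7.3) is at most $C\mathcal E(\phi)+C\sum_Tw|h-\bar h|^2$. Second, in the coordinates of $T$,

$$\mathcal D(h):=\sum_{j\ge2}\ \sum_{v,\,v+e_j\in T}w(v)|h(v+e_j)-h(v)|^2\le C\mathcal E(\phi).$$

Along a line of $T$ in direction $j$, Young's convolution inequality gives

$$\sum_i\xi_j^i|h_i-h_0|^2\le\Big(\sum_{l=1}^N\xi_j^{l/2}\Big)^2\sum_i\xi_j^i|h_{i+1}-h_i|^2.\tag{7.4}$$

The sum in parentheses is at most $\min\{N,2/\delta\}\le3/(\delta+1/N)$.

Join $v,v'\in T$ by changing one coordinate at a time, starting with those that decrease. The path stays in $T$. Consider the step that changes coordinate $j$. The pair $(v,v')$ is determined by the endpoints of this step, the set of coordinates already changed, and one unused value of each other coordinate. Put $Z_i=\sum_{l<N}\xi_i^l$. Summing over the unused values and applying (7.4), we obtain

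$$2w(T)\sum_Tw|h-\bar h|^2=\sum_{v,v'}w(v)w(v')|h(v)-h(v')|^2\le\frac{C\prod_iZ_i}{(\delta+1/N)^2}\,\mathcal D(h).$$

The simplex contains the box $0\le v_i\le(N-1)/(p-1)$, and the weights are nonincreasing in each coordinate. Hence $\prod Z_i\le(p-1)^{p-1}w(T)$, and (7.3) follows. □

### Proof of Lemma 3.2

By Lemma 2.2, the nonzero points of $\Sigma_\infty$ are exactly the numbers

$$\prod_{k\in S}\frac{a_k}{\zeta_k},\qquad\text{where } |S|\ge2,\quad|\zeta_k|=r,\quad\sum_{k\in S}\zeta_k=\sum_{k\in S}a_k,\quad r\le a_j\ \ (j\notin S).\tag{7.5}$$

To see this, write $\zeta_k=\bar a_Su_k/h$ with $\prod u_k=1$ and $h$ the mean of the $u_k$. Taking $S=\{1,2\}$ and $\zeta_1=\zeta_2$ gives $\beta^p\in\Sigma_\infty$.

Let $m=|S|$ and $j\notin S$. With $x=a_j/\bar a_S$,

$$\frac{b_{S\cup\{j\}}}{b_S}=x\Big(\frac{m+1}{m+x}\Big)^{m+1}\le1,\tag{7.6}$$

with equality only for $x=1$. If $S$ contains $1$ and some $j\ge2$, it follows that $b_S\le b_{\{1,j\}}\le\beta^p$. If an admissible $S$ omits $1$, all its rates equal $a_1$, and then $b_S=1=\beta^p$.

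Since $\eta_2=0$, the second bound only concerns $m\ge3$. Put

$$r_S=\frac1{m-2}\sum_{k\in S}a_k,\qquad V_S=\eta_mb_S=\prod_{k\in S}\frac{a_k}{r_S}.$$

With $x=a_j/r_S$,

$$r_{S\cup\{j\}}=r_S\,\frac{m-2+x}{m-1},\qquad\frac{V_{S\cup\{j\}}}{V_S}=x\Big(\frac{m-1}{m-2+x}\Big)^{m+1}.$$

The last ratio equals $1$ at $x=1$. It decreases strictly for $x\ge(m-2)/m$, that is, for $a_j\ge\bar a_S$.

Among the admissible sets that maximize $V_S$, choose one of largest size. Suppose the smallest rate outside $S$ is at most $r_S$. Adding it preserves admissibility and does not decrease $V_S$, a contradiction.

Suppose the largest rate $a_j$ in $S$ exceeds $r_S$. Then $m\ge4$, the set $S'=S\setminus\{j\}$ is admissible, and $a_j>r_{S'}$. So $V_{S'}>V_S$, again a contradiction.

Hence $S=\{k:a_k\le r_S\}$, which forces $r_S=r_*$ and $V_S=\alpha^p$. The choice $\zeta=(r_*,\dots,r_*,-r_*)$ in (7.5) gives $-\alpha^p\in\Sigma_\infty$.

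Finally, let $a_1<a_2$. Then $\alpha^p=\eta_mb_S<\eta_p\beta^p$. For $m<p$ this holds because $\eta_m<\eta_p$. For $m=p$ it holds because (7.6) is strict when station $3$ is added to $\{1,2\}$. □

### Proof of Theorem 3.2

*Every limit point lies in $\Sigma_\infty$.* Let $t_N\in\Sigma_N$ tend to $t$ along a subsequence. Since $0\in\Sigma_\infty$, assume $t\ne0$. Take $z_k$ and $K$ from (3.2). The product of the $z_k$ is bounded, so we may assume $\min|z_k|\to r$. Then $\limsup|K|^{1/N}\le r$.

Let $R>r$ differ from all the rates. Apply Rouché's theorem on $|z|=R$ and on small circles about the rates exceeding $R$. It shows that the zeros of $F-K$ in $|z|>R$ converge to these rates, with multiplicities.

After passing to a further subsequence, some of the $z_k$ therefore tend to the rates $a_j>r$ indexed by the complement of a nonempty set $S$. The others tend to numbers $\zeta_k$, $k\in S$, of modulus $r$. By (3.2), $\sum_S\zeta_k=\sum_Sa_k$ and $t=\prod_S(a_k/\zeta_k)$.

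If $|S|\ge2$, this is (7.5). If $|S|=1$, then $t=1$. Lemma 3.1(ii) then forces $\delta=0$, so $t=\beta^p\in\Sigma_\infty$.

*Every point of $\Sigma_\infty$ is approached.* It suffices to treat a dense subset of the points (7.5). If $a_j=r$ for some $j\notin S$, add $j$ to $S$ with $\zeta_j=r$. So we may assume $r<a_j$ for all $j\notin S$.

Write $\zeta_k=u_k\sum_Sa_l/\sum_Su_l$ with $|u_k|=1$. A small generic perturbation of the $u_k$ makes the $\zeta_k$ distinct and nonreal, and preserves the strict inequalities.

Put $K=(re^\xi)^N$, with $\xi$ in a small fixed disc about $0$. Choose $N$-th roots of unity $\varpi_k$ such that $r\varpi_k\to\zeta_k$. Near $\zeta_k$, consider the equation

$$z\prod_j(z-a_j)^{1/N}=r\varpi_ke^\xi.$$

The product tends uniformly to $1$. So for large $N$ there is a unique solution $z_k(\xi)$ near $\zeta_k$. It is holomorphic in $\xi$ and tends uniformly to $\zeta_ke^\xi$.

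Near a rate $a_j>r$ of multiplicity $l$, write $F=z^N(z-a_j)^lP(z)$. For each $l$-th root of unity $\varpi$, consider

$$z-a_j=\varpi\,(re^\xi/z)^{N/l}P(z)^{-1/l}.$$

The right side is uniformly exponentially small. This gives $l$ distinct zeros of $F-K$, holomorphic in $\xi$ and tending to $a_j$. Select a different one for each $j\notin S$.

We now have $p$ distinct zeros of $F-K$, and uniformly in $\xi$,

$$\sum_kz_k(\xi)-\sum_ka_k\longrightarrow(e^\xi-1)\sum_{k\in S}a_k.$$

By Hurwitz's theorem the left side vanishes at some $\xi_N\to0$. Theorem 3.1 then supplies points of $\Sigma_N$ that converge to (7.5). □

### Proof of Theorem 5.1

By Lemma 3.1(i) and rotation invariance, $\operatorname{dist}(\mu,H_p)\le C(1-|\mu|)$. This proves (5.1) when $1-|\mu|\le N^{-2}$, and also when $N$ is bounded in terms of $p$. So assume that $\mu\ne0$, that $1-|\mu|>N^{-2}$, and that $N$ is large in terms of $p$.

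Take $z_k$ and $K$ from (3.2). Rescale the rates and $s$, and number the $z_k$, so that

$$z_k=(1+x_k)e^{i\theta_k},\qquad0=x_1\le\dots\le x_p,\qquad|\theta_k|\le\pi.$$

Put

$$\Theta=\max_k|\theta_k|,\qquad\varepsilon=\frac\Theta N+\frac1{N^2},\qquad d(z)=\min_j|z-a_j|.$$

**Lemma:** *If $|z|=1+x\ge1$, $|\arg z|\le\Theta$ and $|F(z)|\le|K|$, then $x\,d(z)\le C\varepsilon$.*

**Proof:** We may assume $x\,d(z)>0$. Since $|K|=|F(z_1)|$,

$$(1+x)^N\le\prod_j\frac{|z_1-a_j|}{|z-a_j|}\le\Big(1+\frac{x+2\Theta}{d(z)}\Big)^p.$$

With $M=N/p\ge2$, this gives $d(z)\big(Mx+\tfrac12M(M-1)x^2\big)\le x+2\Theta$. Therefore

$$x\,d(z)\le\frac{2\Theta}M+\frac2{M(M-1)}.\qquad\square$$

*Step 1: imaginary parts.* By (3.2), $\sum(1+x_k)\sin\theta_k=0$. Since $|\sin\theta_k|\le d(z_k)$, the Lemma gives

$$\Big|\sum_k\sin\theta_k\Big|\le C\varepsilon.\tag{7.7}$$

*Step 2: matching the roots with the rates.* Let $y_k=a_k/|z_k|$ and $\Delta=\max y_k-\min y_k$. We claim that

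$$x_k(1-y_k)\le C(\varepsilon+\sqrt\varepsilon\,\Delta).\tag{7.8}$$

Assume $x_k>0$ and $y_k<1$, since otherwise there is nothing to prove. Put $h=\min\{|z_k|-a_k,\ x_k/2\}$. The interval $(|z_k|-h,|z_k|)$ contains a point $R$ with $d(R)\ge h/(2p+2)$.

In $|z|>R$ the polynomial $F$ has at most $p-k$ zeros, because $R>a_k$. But $F-K$ has the $p-k+1$ zeros $z_k,\dots,z_p$ there. The two polynomials have the same degree, and $|F(z)|\ge|F(R)|$ on $|z|=R$. So Rouché's theorem forces $|F(R)|\le|K|$. Since $R-1\ge x_k/2$, the Lemma at $z=R$ gives $x_kh\le C\varepsilon$.

If $h=|z_k|-a_k$, then $h\ge1-y_k$ and (7.8) follows. Otherwise $x_k\le C\sqrt\varepsilon$. As $a_p$ is the largest rate, $1-y_p\le d(z_p)$. Hence

$$x_k(1-y_k)\le x_k\Delta+x_p\,d(z_p)\le C(\sqrt\varepsilon\,\Delta+\varepsilon),$$

which proves (7.8).

*Step 3: the modulus.* We have $y_k-1=(a_k-|z_k|)+x_k(1-y_k)$. The real part of the sum condition in (3.2) gives

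$$\sum_k(a_k-|z_k|)\le-\sum_k(1-\cos\theta_k).$$

Let $\bar y$ be the mean of the $y_k$, and $v$ the mean of the $e^{i\theta_k}$. By (7.8),

$$\bar y\le\operatorname{Re}v+C(\varepsilon+\sqrt\varepsilon\,\Delta).$$

Since $\Delta\le p\bar y$ and $\varepsilon$ is small, $\bar y\le2$.

Now $|\mu|$ is the geometric mean of the $y_k$. Replace the largest and smallest $y_k$ by their geometric mean, and apply the inequality of arithmetic and geometric means. This gives

$$\bar y-|\mu|\ge\frac1p\Big(\sqrt{\max y_k}-\sqrt{\min y_k}\Big)^2\ge c\Delta^2.$$

Since $C\sqrt\varepsilon\,\Delta-c\Delta^2=O(\varepsilon)$, we conclude that

$$|\mu|\le\operatorname{Re}v+C\varepsilon.\tag{7.9}$$

*Step 4: conclusion.* By (7.7) and (7.9), the number $|\mu|$ lies within $C\varepsilon$ of the segment from $0$ to $v$. Let $\bar\theta$ be the mean of the $\theta_k$. Up to a $p$-th root of unity, $\mu=|\mu|e^{-i\bar\theta}$. By Lemma 2.2, $ve^{-i\bar\theta}\in H_p$. As $H_p$ is star-shaped, $\operatorname{dist}(\mu,H_p)\le C\varepsilon$.

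Finally, (7.9) gives $\Theta^2\le C(1-|\mu|+\Theta/N+N^{-2})$. Since $1-|\mu|>N^{-2}$, it follows that $\Theta\le C\sqrt{1-|\mu|}$. Hence $\varepsilon\le C\sqrt{1-|\mu|}/N$. □

### Proof of Theorem 5.2

*The lower bound.* Put $\varepsilon=\sqrt g+1/N$ and $B=1-g/(2p)$. If $\mu^p\in\Sigma_N$, then $1-|\mu|\ge g/p$. So $\mu'=\mu/B$ satisfies

$$|\mu'-\mu|\le\frac g{2p},\qquad1-|\mu'|\ge\frac{1-|\mu|}2\ge\frac g{2p}.$$

By Theorem 5.1, there is $C_1=C_1(p)$ such that $\mu'$ lies in

$$\mathcal U=\big\{z:\ |z|<1,\ \operatorname{dist}(z,H_p)\le C_1\varepsilon\sqrt{1-|z|}\big\}.$$

This set is star-shaped about $0$, because $H_p$ is.

Let $\tau=2\sqrt p\,C_1\varepsilon$. If $\tau\ge1$, then $\omega=1$ already gives the required bound. Otherwise put

$$w=\frac{1-\tau}p,\qquad\psi(\nu)=(1-w)\nu+w\nu^{1-p}.$$

For $|\nu|=1$ we have $|\psi-\nu|=w|1-\nu^p|$ and $1-|\psi|^2=w(1-w)|1-\nu^p|^2$. By Lemma 2.2,

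$$\operatorname{dist}(\psi,H_p)\ge\frac\tau p|1-\nu^p|\ge2C_1\varepsilon\sqrt{1-|\psi|}.$$

So the connected set $\mathcal U$ does not meet the curve $\psi(\{|\nu|=1\})$. It contains $0$, which is not in $\psi(\{|\nu|>1\})$. Hence it is disjoint from that domain.

Now $B^p\psi(\nu)^p=f(\nu^{-p})$, where $f$ is the map (2.2) with $q=p$, $Y=B^p$ and $\kappa=w/(1-w)$. So $\Sigma_N$ lies in the corresponding region $E_p(X,Y)$. Here

$$\vartheta=\frac\tau{1-w}\le2\tau,\qquad\frac g{2p}\le1-Y\le\frac g2.$$

Lemma 2.1 and (2.4) give $1-\gamma_p\ge cg/\varepsilon$.

*The upper bound.* We may assume $g\le\frac12$. Choose $t\in\Sigma_N$ with $|t|=1-g$. Then $|1-t|\le Cg$ by Lemma 3.1(i). Let $\omega$ be optimal for the $q$-cyclic method, and put $x=1-\gamma_q$ and $w=1-1/\omega$.

With $1/\lambda=1+v$, equation (2.1) becomes

$$(1+wv)^q-t(1+v)=0.$$

This polynomial has constant term $1-t$ and at most $q$ zeros, all of modulus at least $x$. Its coefficients of $v$ and $v^2$ therefore give

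$$|qw-t|\,x\le q|1-t|,\qquad w^2x^2\le|1-t|.\tag{7.10}$$

Thus $|t|x\le q|1-t|+q\sqrt{|1-t|}\le C\sqrt g$, which completes the proof of (5.2).

For $s=0$, Lemma 3.1(ii) gives $1/N\le C\sqrt g$, and (5.3) follows. □

### Proof of Theorem 5.3

Here the constants may depend on the rates. We first show that $g=O(N^{-2})$. Scale the rates so that exactly $m\ge2$ of them equal $1$ and the others are larger. Locally uniformly in $y$,

$$\frac{N^mF(1+y/N)}{\prod_{j>m}(1-a_j)}\longrightarrow y^me^y.$$

For each integer $k>m/2$, consider the curve

$$y=(2\pi k-m\varphi)(\cot\varphi+i),\qquad0<\varphi<\pi.$$

On it, $y^me^y$ is positive and has no critical point. It decreases from $\infty$ to $0$, and $\operatorname{Re}y$ tends to $+\infty$ and $-\infty$ at the respective ends.

For $K'>0$, take the roots of $y^me^y=K'$ on $\lfloor m/2\rfloor$ fixed curves of this kind, their conjugates, and the positive root if $m$ is odd. These $m$ roots are simple. Their sum is real, negative for small $K'$ and positive for large $K'$. Fix a compact interval of positive values of $K'$ at whose ends the sum has opposite signs.

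Put $K=K'N^{-m}\prod_{j>m}(1-a_j)$. For large $N$, the chosen roots give zeros $z_k=1+y_k/N+o(1/N)$ of $F-K$, $k\le m$, uniformly on this interval. Add the $p-m$ zeros that are exponentially close to the faster rates.

The resulting set is closed under conjugation, so $\sum z_k-\sum a_k$ is real. It is continuous in $K'$ and changes sign, so it vanishes for some $K'$. There $\sum_{k\le m}(z_k-1)$ is exponentially small, whence $\prod_{k\le m}z_k=1+O(N^{-2})$. Theorem 3.1 gives a point $t=1+O(N^{-2})$ of $\Sigma_N$.

With Lemma 3.1(ii) we get $g\asymp N^{-2}$, and then (5.3) gives $1-\gamma_p\asymp N^{-1}$.

We always have $1-\gamma_q\ge g$. Suppose that $(1-\gamma_q)/g\to\infty$ along a subsequence. In (7.10) we then have $t\to1$ and $qw-t\to0$, so the optimal $\omega$ tends to $q/(q-1)$. Since $-\alpha^p\in\Sigma_\infty$, Theorem 3.2 gives $\Lambda_{q/(q-1)}(-\alpha^p)\le1$. By Lemma 2.1 with $Y=\rho=1$, this means $-\alpha^p\in\Omega_q$, that is, $\alpha^p\le\eta_q$.

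Hence $1-\gamma_q\asymp g$ whenever $\eta_q<\alpha^p$. The stated special cases follow from $\alpha^p>0=\eta_2$ and $\alpha^p\ge\eta_m$. □

### Proof of Theorem 6.1

We use the following fact [5]. Let a nondegenerate compact connected set have connected complement containing $1$. Then its optimal polynomial factor is $e^{-G}$, where $G$ is the value at $1$ of its Green function with pole at infinity. By (4.1), $\rho_*\le\rho_p$.

Let $b=b_{\{1,\dots,p\}}$. We claim that $\Sigma_\infty$ contains

$$\mathcal K=b\,\Omega_p\cup[0,\beta^p].$$

The first part lies in $\Sigma_\infty$ by (3.3). For the second, take $S=\{1,\dots,m\}$ and $h>0$ in (3.3). This gives the points $\prod_{k\le m}(a_k/r)$ for $\bar a_S\le r\le a_{m+1}$, where $a_{p+1}=\infty$. For $m=2,\dots,p$, consecutive intervals meet at $r=a_{m+1}$, so together they cover $[0,\beta^p]$.

Let $t=f(u)$ be the map (2.2) for $b\,\Omega_p$, so $\kappa=1/(p-1)$. The function $\zeta(t)=u+1/u$ maps the complement of $\mathcal K$ conformally onto the complement of $[-2,\zeta(\beta^p)]$. So the Green function of $\mathcal K$ at $1$ satisfies

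$$\cosh G=1+2\,\frac{\zeta(1)-\zeta(\beta^p)}{\zeta(\beta^p)+2}.$$

As $a_p/a_1\to1$ we have $b\to1$. Hence $u\to1$ uniformly for $t\in[\beta^p,1]$, and

$$\frac{d\zeta}{d\log t}=\frac{(1+u)(1+\kappa u)}u\longrightarrow\frac{2p}{p-1}.$$

It follows that $G\sim\delta\sqrt{2p/(p-1)}$. By Corollary 4.1(ii), $-\log\rho_p$ has the same asymptotics. Since $e^{-G}\le\rho_*\le\rho_p$, the theorem follows. □
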